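\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A note on the exact order of the tail of the Wishart distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a universal constant factor, the probability that a Gaussian sample covariance matrix has spectral norm error at least $t$. The formula is explicit. It holds for every dimension, every covariance and every sample size $n\ge2$, down to probabilities $e^{-n}$. For a smaller probability $p$, the upper and lower bounds differ by a factor of order $\sqrt{\log(1/p)/n}$.
\end{abstract}

\section{Main result}

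Let $S\sim\mathcal W_d(n,C)$ be the scatter matrix of $n$ independent $\mathcal N_d(0,C)$ vectors, with $C\ne0$, and let $r=\tr(C)/\|C\|$. Zhu \cite{Zhu} proved that
\[
\Pr\Big\{\|\tfrac1nS-C\|\ge\Big(\sqrt{\tfrac{2\theta(r+1)}n}+\tfrac{2\theta r}n\Big)\|C\|\Big\}\le2de^{-\theta},
\]
together with one-sided versions and a simultaneous bound for the eigenvalues. Later work removed the dimension and found the typical size of the error. Here we find the order of the tail probability itself.

\medskip
\noindent\textbf{Notation:} The eigenvalues of a symmetric matrix $X$ are $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$, and $\lambda_j=\lambda_j(C)$. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. The symbols $\lesssim,\gtrsim,\asymp$ hide universal positive constants.

For $t>0$ put
\[
\psi(z)=\frac{nz}{1+z}-\sum_{j=1}^d\frac{\lambda_j}{t-z\lambda_j},\qquad 0\le z<t/\lambda_1 .
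\]
This function is strictly concave, and negative near both ends of its domain. If it is positive somewhere, let $z_1<z_2$ be its zeros and define
\[
I=\frac12\int_{z_1}^{z_2}\psi(z)\,dz,\qquad V=(z_2-z_1)^2\,|\psi'(z_2)| .
\]
Otherwise let $I=V=0$.

\begin{thm}\label{thm:main}
There are universal constants $c,K>0$ such that, for all $n\ge2$, $d\ge1$, $C$ and $t>0$,
\begin{equation}\label{eq:main}
\frac{c\,e^{-I}}{\sqrt{(1+V)(1+I/n)}}
\le\Pr\{\lambda_1(\tfrac1nS-C)\ge t\}
\le\Pr\{\|\tfrac1nS-C\|\ge t\}
\le\frac{K\,e^{-I}}{\sqrt{1+V}} .
\end{equation}
In particular, both probabilities are $\asymp e^{-I}/\sqrt{1+V}$ whenever $I\le n$, which includes every $t\le\|C\|$. Moreover, for all $n\ge1$,
\begin{equation}\label{eq:explicit}
\Pr\{\lambda_1(\tfrac1nS-C)\ge t\}\le e^{-I},\qquad
\Pr\{\lambda_1(C-\tfrac1nS)\ge t\}\le\sqrt2\,e^{-I}.
\end{equation}
\end{thm}

Bounding $I$ in terms of $r$ gives counterparts of the four inequalities of \cite{Zhu}.

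\begin{cor}\label{cor}
For $\theta\ge0$ let
\[
\eta(r)=2\sqrt{\frac rn}+\frac rn+\frac{2\theta}n+\frac1n\min\bigg\{2(\sqrt n+\sqrt r)\sqrt\theta,\ \frac{(\sqrt n+\sqrt r)^{4/3}}{(nr)^{1/6}}\Big(\frac{3\theta}2\Big)^{2/3}\bigg\}.
\]
Fix any $k$ with $\lambda_k>0$, and let $r_k=\sum_j\min(1,\lambda_j/\lambda_k)$. Then
\begin{align*}
\Pr\{\lambda_1(\tfrac1nS-C)\ge\eta(r)\|C\|\}&\le e^{-\theta},\\
\Pr\{\lambda_1(C-\tfrac1nS)\ge\eta(r)\|C\|\}&\le\sqrt2\,e^{-\theta},\\
\Pr\{\|\tfrac1nS-C\|\ge\eta(r)\|C\|\}&\le(1+\sqrt2)e^{-\theta},\\
\Pr\{\exists\ell:\ |\lambda_\ell(\tfrac1nS)-\lambda_\ell|\ge\eta(r_k)\max(\lambda_\ell,\lambda_k)\}&\le(1+\sqrt2)e^{-\theta}.
\end{align*}
\end{cor}

\begin{remark}
Koltchinskii and Lounici \cite{KL} proved dimension-free bounds with unspecified constants. Han \cite{Han} obtained the leading term $2\sqrt{r/n}+r/n$. He also located $\|S/n-C\|/\|C\|$ for each $C$, with probability $1-e^{-\theta}$, to within an unspecified multiple of $(1+\sqrt{r/n})\sqrt{\theta/n}+\theta/n$. See \cite{BCSH,Sto2} for further results on the typical value.

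These results bound the tail only from above, with an unspecified constant in the exponent, and they miss the Tracy--Widom scale $n^{-2/3}$. In \eqref{eq:main} the exponent is exact and the prefactor has the right order. So when $I\le n$, no bound can improve on it by more than a constant factor, for any $C$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:top} below gives the same two-sided estimate for $\lambda_1(S)$. Its exponent is the finite-sample form of a large deviation rate predicted by Maillard \cite{Mai} and established by Husson and McKenna \cite{HM}. Their theorem gives the probability up to a factor $e^{o(n)}$, when $d/n$ converges and the spectrum of $C$ converges without outliers.

Finer estimates are known for $C=\Id$ \cite{LR,JLX,BBBK}, and for fixed $n$ and $C$ as the level tends to infinity \cite{KTT}. Upper bounds on the Tracy--Widom scale for matrices with independent entries appear in \cite{BvH}. We know of no earlier estimate up to a constant factor that is uniform in $n$ and $C$.
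\end{remark}

\begin{remark}
We always have $4I\le V\lesssim I(1+I)$. For example, let $d=1$, $C=1$, $t=y/\sqrt n$ and $n\to\infty$. For large $y$ we get $I=y^2/4-\log y+O(1)$ and $V\asymp y^4$, so \eqref{eq:main} returns the normal tail $e^{-y^2/4}/y$. Corollary~\ref{cor} discards the prefactor, and for very small $d$ it can be numerically weaker than \cite{Zhu}. We have not computed $c$ and $K$, and we claim no lower bound for the tail of $\lambda_1(C-S/n)$ alone.
\end{remark}

\section{Proof}

We first study an uncentered matrix. Let $G\in\R^{n\times d}$, $g\in\R^n$ and $h\in\R^d$ have independent standard normal entries. Let $D=\mathrm{diag}(\delta_j)$ with $\delta_1\ge\dots\ge\delta_d>0$, and let $\Lambda=\lambda_1(GDG^\top)$. This has the law of the largest eigenvalue of $\mathcal W_d(n,D)$. Sums and products over $j$ run from $1$ to $d$. For a level $x>0$ and $0<w<1/\delta_1$, put
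\begin{align*}
\Phi(w)&=xw-n\log w+\sum_j\log(1-w\delta_j),\\
\Psi(w)&=w\Phi'(w)=xw-n-\sum_j\frac{w\delta_j}{1-w\delta_j}.
\end{align*}
The function $\Psi$ is strictly concave, and negative near both ends. If it is positive somewhere, let $u<v$ be its zeros and set
\[
s=v-u,\qquad I=\tfrac12(\Phi(v)-\Phi(u)),\qquad V=s^2|\Phi''(v)|.
\]
Otherwise set $I=V=0$. A change of variables will identify these with the quantities of Section~1. Since $2I=\sup_{w\le w'}(\Phi(w')-\Phi(w))$, the function $I(x)$ is convex, continuous and nondecreasing, and it tends to infinity. Where it is positive, $I'(x)=s/2$.

Assume $I>0$ until Theorem~\ref{thm:top}. Write
\[
A(w_1,\dots,w_k)=\sum_j\frac{\delta_j^2}{(1-w_1\delta_j)\cdots(1-w_k\delta_j)},
\]
and let $A_{kl}$ be its value at $k$ copies of $u$ and $l$ copies of $v$. Put $\sigma^2=u\Psi'(u)$ and
\[
p_0=\frac su,\quad p_j=\frac{s\delta_j}{1-v\delta_j}\quad(j\ge1),\qquad e_j=\frac{p_j}{1+p_j},\quad a_j=p_je_j\quad(j\ge0).
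\]
Thus $e_0=s/v$, and $1/e_j=(1/\delta_j-u)/s$ for $j\ge1$. Finally let $a=(a_1,\dots,a_d)$, $\mu=\sum_ja_j$ and $H=na_0e_0+\sum_ja_je_j$.

\begin{lem}\label{lem:alg}
We have
\begin{gather}
\Psi(w)=(w-u)(v-w)A(u,v,w),\qquad x=\sum_j\frac{\delta_j}{(1-u\delta_j)(1-v\delta_j)},\label{eq:div}\\
uvA_{11}=n,\qquad \sigma^2=usA_{21},\qquad \mu=na_0,\qquad V=s^3A_{12}/v=H+|a|^2,\label{eq:id}\\
4I\le H\le12I,\qquad p_0^2\sigma^2\ge4I.\label{eq:HI}
\end{gather}
Also $p_0\lesssim1+I/n$, $p_j\lesssim1+I$ and $V\lesssim I(1+I)$.
\end{lem}

\begin{proof}
The second divided difference of $\Psi$ is $-A$, and its first divided difference at $u,v$ vanishes. This gives \eqref{eq:div}. Evaluating at $w=0$ and differentiating at $u$ and $v$ gives the formulas with $A_{11},A_{21},A_{12}$. Then $\mu=s^2A_{11}=na_0$. Since $p_j=e_j+a_j$,
\[
V=\frac sv\sum_ja_j\Big(1+\frac{vp_j}s\Big)=e_0\mu+\sum_ja_jp_j=H+|a|^2 .
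\]
Because $\Phi'(u)=\Phi'(v)=0$,
\[
2I=\Phi(v)-\Phi(u)-\tfrac s2(\Phi'(u)+\Phi'(v))=n\phi(p_0)+\sum_j\phi(p_j),
\]
where
\[
\phi(p)=\frac12\Big(p+\frac p{1+p}\Big)-\log(1+p)=\int_0^p\frac{\xi^2\,d\xi}{2(1+\xi)^2}.
\]
So $a_je_j/6\le\phi(p_j)\le a_je_j/2$, which compares $H$ with $I$. By concavity, $2I=\int_u^v\Psi(w)\,dw/w\le\Psi'(u)s^2/(2u)=p_0^2\sigma^2/2$. The last claims follow from $a_je_j\ge p_j/4$ for $p_j\ge1$, and from $|a|^2\le H\max_jp_j$.
\end{proof}

Both directions of the proof use densities of weighted chi-square sums. Such sums are self-decomposable, and self-decomposable laws are unimodal \cite{Yam}.

\begin{lem}\label{lem:chi}
Let $Y=\sum_j\omega_jh_j^2$ with all $\omega_j>0$.
\begin{enumerate}
\item[(i)] The density of $Y$ is $\lesssim1/|\omega|$ on $[\E Y-|\omega|/4,\infty)$.
\item[(ii)] For each $j$ and an independent $\chi_2^2$, the continuous density of $Y+\omega_j\chi^2_2$ at the point $\E Y$ is $\gtrsim1/|\omega|$.
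\end{enumerate}
\end{lem}

\begin{proof}
Assume $|\omega|=1$ and $\omega_1\ge\omega_2\ge\cdots$.

(i) Let $\omega'=(\omega_2,\dots,\omega_d)$ and $Y'=Y-\omega_1h_1^2$. Suppose first that $|\omega'|\ge1/100$. If $\omega_2\ge1/200$, the sum of the first two terms has density at most $1/(2\sqrt{\omega_1\omega_2})\le100$. If not, $4\omega_j^2\le|\omega'|^2$ for $j\ge2$. By concavity of the logarithm, the characteristic function of $Y'$ then has modulus
\[
\prod_{j\ge2}(1+4\omega_j^2\xi^2)^{-1/4}\le(1+|\omega'|^2\xi^2)^{-1},
\]
so the density is at most $50$.

Now suppose $|\omega'|<1/100$. By Chebyshev's inequality, a mode of $Y'$ lies within six standard deviations, hence within $1/8$, of $\E Y'$. So $Y'$ has density at most $8$ on $[\E Y'+1/4,\infty)$. Also $\omega_1h_1^2$ has density at most $1$ on $[1/4,\infty)$. If $Y\ge\E Y-1/4$, one of these two summands lies in its stated range. Hence the density of $Y$ there is at most $9$.

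(ii) The variable $X=Y-\E Y$ has $\E X^2=2$ and $\E X^4\le60$. H\"older's inequality gives $\E X_+=\E X_-\ge1/6$, and Cauchy--Schwarz then gives $\Pr\{\pm X\ge1/12\}\ge1/288$. Since $\Pr\{|X|>48\}\le1/1152$ and $\Pr\{\omega_j\chi_2^2\le1/12\}\gtrsim1$, the variable $X+\omega_j\chi_2^2$ has mass $\gtrsim1$ in each of $[-49,0]$ and $[0,49]$. By unimodality, its density at $0$ is at least the smaller of its averages over these intervals.
\end{proof}

We turn to the upper bounds. Stojnic \cite{Sto1} used an exponential form of Gaussian comparison to obtain large deviation rates for $C=\Id$. The next lemma is that device with a penalty $f$.

\begin{lem}\label{lem:comp}
For $T\subset\R^d$ closed and nonempty, $f$ continuous, and either sign,
\[
\E\exp\sup_{b\in T}\{\pm|Gb|-f(b)\}\le\E\exp\sup_{b\in T}\{\pm|b||g|+h^\top b-\tfrac12|b|^2-f(b)\}.
\]
\end{lem}

\begin{proof}
By monotone convergence we may take $T$ compact. Let $\zeta$ be an independent standard normal. For $b\in T$ and unit $\nu\in\R^n$, put $X=\nu^\top Gb+|b|\zeta$ and $\tilde X=|b|\,\nu^\top g+h^\top b$. The covariance of $X$ exceeds that of $\tilde X$ by
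\[
(1-\nu^\top\nu')(|b||b'|-b^\top b')\ge0,
\]
which vanishes when $b=b'$. Let $\tilde f=f+|b|^2/2$. Under these conditions, $\max_{b,\nu}(X-\tilde f)$ is stochastically smaller than the same expression in $\tilde X$ (Slepian's inequality), and $\min_b\max_\nu(X+\tilde f)$ is stochastically larger (Gordon's inequality); see \cite[Theorem 1.1]{Gor}. Take exponential moments and use the symmetry of $h$. Then remove $\zeta$ by $\E_\zeta\sup\ge\sup\E_\zeta$ and $\E e^{\pm|b|\zeta}=e^{|b|^2/2}$.
\end{proof}

A fixed Lagrange multiplier in the supremum on the right yields the exponent $I$. Letting the multiplier depend on $g$ and $h$ gains the part $|a|^2$ of $V$. Put
\[
\Xi(\epsilon)=\frac12\sum_j\frac{e_jh_j^2}{1+\epsilon e_j},\qquad \Pi=\prod_j(1+p_j)^{1/2}.
\]

\begin{lem}\label{lem:gain}
Let $R^2\ge\mu$, and define
\begin{align*}
E_+&=(1+p_0)^{-n/2}\,\Pi^{-1}\,\E\exp\inf_{|\epsilon|\le1/2}\Big\{\Xi(\epsilon)+\frac{e_0|g|^2}{2(1-\epsilon e_0)}\Big\},\\
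E_-&=\Pi^{-1}\,\E\exp\inf_{|\epsilon|\le1/2}\{\Xi(\epsilon)+\epsilon R^2/2\}.
\end{align*}
Then $E_\pm\le1$. If $n\ge2$, then also $E_\pm\lesssim\sqrt{1+H}/|a|$.
\end{lem}

\begin{proof}
Taking $\epsilon=0$ gives $E_\pm\le1$. For the second bound on $E_+$, let
\[
L=16(1+H),\qquad X=\sum_je_j^2h_j^2-e_0^2|g|^2,\qquad \epsilon=\frac{\operatorname{sign}X}{2\sqrt L}.
\]
Since $1/(1+\xi)\le1-\xi+2\xi^2$ for $|\xi|\le1/2$, the expression in braces is at most
\[
\frac12\sum_j\Big(e_j+\frac{e_j^3}{2L}\Big)h_j^2+\frac12\Big(e_0+\frac{e_0^3}{2L}\Big)|g|^2-\frac{|X|}{4\sqrt L}.
\]
Absorb the quadratic terms into the Gaussian density, and put
\[
\omega_j=\frac{a_j}{1-a_je_j/(2L)}\in[a_j,\,a_j(1+a_je_j/L)]\qquad(j\ge0).
\]
The new variance of $h_j$ is $(1+p_j)\omega_j/a_j$, and the same formula with $j=0$ applies to the coordinates of $g$. Hence
\[
E_+\le e^{H/(2L)}\,\E e^{-|Y-Y_0|/(4\sqrt L)},\qquad Y=\sum_j\omega_jh_j^2,\quad Y_0=\omega_0|g|^2,
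\]
with $g,h$ again standard. The same argument bounds $E_-$ by this expression with $Y_0=R^2$.

We have $\E Y\le\mu+|a|/16$. By Lemma~\ref{lem:chi}(i), $Y$ has density $\lesssim1/|a|$ above $\mu-3|a|/16$. For $n\ge2$ the $\chi^2_n$ density is at most $1/2$ and increases up to $n-2$, so it is at most $2/(n-y)$ at $y<n$. As $\E Y_0\ge\mu$, the variable $Y_0$ has density at most $16/|a|$ below $\mu-|a|/8$. (When $Y_0=R^2$ it has no mass there.)

If $|Y-Y_0|\le\xi\le|a|/16$, one of the two variables lies in its stated range. Conditioning on the other gives $\Pr\{|Y-Y_0|\le\xi\}\lesssim\xi/|a|$, and this is trivial for larger $\xi$. Integrating in $\xi$ gives $E_\pm\lesssim\sqrt L/|a|$.
\end{proof}

The part $H$ of $V$ comes from a theorem of Lehec \cite{Leh}, which sharpens one of Eldan and Lee \cite{EL}. If $U$ is a smooth function of a standard Gaussian vector, with $\nabla^2U\succeq-\Id$ and $\E e^U<1$, then
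\begin{equation}\label{eq:lehec}
\Pr\{U\ge0\}\lesssim\frac{\E e^U}{\sqrt{\log(1/\E e^U)}} .
\end{equation}
We shall apply it to $U=s(\Lambda-x)/2$, and to $U=\beta\lambda_1(B-G^\top G)/2$ with $B$ fixed and $0<\beta\le1$. To obtain smoothness, replace $\lambda_1(M)$ by $q^{-1}\log\tr e^{qM}$, which converges to it uniformly from above as $q\to\infty$. This function is the maximum of $\tr(\Gamma M)-q^{-1}\tr(\Gamma\log\Gamma)$ over $\Gamma\succeq0$ with trace one, so the Hessian condition holds in both cases.

For the lower bound we count eigenvalues with alternating signs. This is the expected Euler characteristic method, applied to Wishart matrices in \cite{TJKZ,KTT}. The work lies in estimating the resulting integrals uniformly in $n$ and $D$.

Let $Y=h^\top Dh$ and $Z=|Dh|^2$. Let $f_j(\cdot,\tau)$ be the continuous density of the measure $\E[h_j^2e^{-\tau Z/2};\,Y\in\cdot\,]$. Let $F_j(x)$ be the coefficient of $w^{n-1}$ in $e^{xw}\prod_{i\ne j}(1-w\delta_i)$.

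\begin{lem}\label{lem:KR}
Let $n\ge2$. If every $F_j$ is nonnegative on $[x,\infty)$, then
\[
\Pr\{\Lambda\ge x\}\ge\int_x^\infty\rho(y)\,dy,\qquad
\rho(y)=\frac12\sum_j\delta_j^2F_j(y)\int_0^\infty\tau^{(n-1)/2}f_j(y,\tau)\,d\tau .
\]
\end{lem}

\begin{proof}
The positive eigenvalues of $M=GDG^\top$ are almost surely simple, and
\[
N:=\sum_i(-1)^{i-1}\mathbf 1\{\lambda_i(M)\ge x\}\le\mathbf 1\{\Lambda\ge x\}.
\]
Unit eigenvectors are the zeros of the vector field $(\Id-\nu\nu^\top)M\nu$ on the sphere. We count them by the Kac--Rice formula. By rotation invariance it suffices to take $\nu$ to be the first coordinate vector.

Let $h^\top$ be the first row of $G$, and $G'$ the remaining rows. Then $\nu^\top M\nu=Y$, the field equals $G'Dh$, and its derivative at a zero is $G'DG'^\top-Y\Id$. When $Y=\lambda_i(M)$, the sign of $\det(Y\Id-G'DG'^\top)$ is $(-1)^{i-1}$. For $Y>0$ the field is a surjective linear function of $G'$. So its zeros form a smooth manifold of pairs $(\nu,G)$, and the Kac--Rice formula is just the coarea formula for the two projections of that manifold.

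Given $h$, the field has density $(2\pi Z)^{-(n-1)/2}$ at zero. Conditioning it to vanish replaces $G'$ by $G'P$, where $P$ projects onto $(Dh)^\perp$. Each eigenvalue has two unit eigenvectors, so
\[
\E N=\frac{\pi^{n/2}}{\Gamma(n/2)}\,\E\big[\mathbf 1\{Y\ge x\}(2\pi Z)^{-(n-1)/2}\det(Y\Id-G'PDPG'^\top)\big].
\]
This converges absolutely, because the unsigned count is at most $n$.

Expand the determinant in principal minors and use the Cauchy--Binet formula. Its mean over $G'$ is $(n-1)!$ times the coefficient of $w^{n-1}$ in $e^{Yw}\det(\Id-wPDP)$. The formula for the determinant of a compression to a hyperplane gives
\[
\det(\Id-wPDP)=\frac1Z\sum_j\delta_j^2h_j^2\prod_{i\ne j}(1-w\delta_i).
\]
Finally insert
\[
Z^{-(n+1)/2}=\frac{2^{-(n+1)/2}}{\Gamma((n+1)/2)}\int_0^\infty\tau^{(n-1)/2}e^{-\tau Z/2}\,d\tau
\]
and use Tonelli's theorem. By the duplication formula, the constants multiply to $1/2$.
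\end{proof}

\begin{lem}\label{lem:F}
There is a universal $I_0\ge1$ such that $I\ge I_0$ implies, for all $j$,
\[
F_j(x)\ge\frac{u\,e^{\Phi(u)}}{7\sigma(1-u\delta_j)}.
\]
\end{lem}

\begin{proof}
Cauchy's formula on the circle $w=ue^{i\varphi}$ gives
\begin{equation}\label{eq:cauchy}
\frac{(1-u\delta_j)F_j(x)}{ue^{\Phi(u)}}=\frac1{2\pi}\int_{-\pi}^\pi e^{i\varphi}\,\frac{1-u\delta_j}{1-w\delta_j}\,e^{\Theta(\varphi)}d\varphi,
\end{equation}
where $\Theta(\varphi)=\Phi(w)-\Phi(u)$ is continued from $\Theta(0)=0$. We compare $\Theta$ with $\Theta_0=\sigma^2(e^{i\varphi}-1-i\varphi)$. From $|1-w\delta|^2=(1-u\delta)^2+2u\delta(1-\cos\varphi)$ and $\log(1+\xi)\le\xi$,
\[
\operatorname{Re}\Theta\le-\sigma^2(1-\cos\varphi)=\operatorname{Re}\Theta_0\le-2\sigma^2\varphi^2/\pi^2 .
\]
Next, $\Theta'=i\Psi(w)$ and $\Psi(w)=\Psi'(u)(w-u)-(w-u)^2A(u,u,w)$, with $|A(u,u,w)|\le A_{21}$. Also $\delta_j/|1-w\delta_j|\le1/s$. Therefore
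\[
|\Theta-\Theta_0|\le\frac{\sigma^2|\varphi|^3}{3p_0},\qquad\Big|\frac{1-u\delta_j}{1-w\delta_j}-1\Big|\le\frac{|\varphi|}{p_0}.
\]
So \eqref{eq:cauchy} differs from $J=\frac1{2\pi}\int_{-\pi}^\pi e^{i\varphi+\Theta_0}d\varphi$ by $\lesssim1/(p_0\sigma^2)$. By \eqref{eq:HI}, this error is $\lesssim1/(\sigma\sqrt I)$.

Put $m=\sigma^2$. If $p_0\le1$ then $m\ge4I$, and otherwise $m\ge usA_{11}=ne_0$. In both cases $m\ge1/2$. Substituting $\xi=me^{i\varphi}$,
\[
J=\frac{e^{-m}m^{m-1}}{2\pi i}\int_{|\xi|=m}e^\xi\xi^{-m}\,d\xi .
\]
Adding the two rays along $(-\infty,-m]$ completes Hankel's contour for $1/\Gamma(m)$. Each ray integral has modulus at most $e^{-m}m^{-m}$. Hence, by Stirling's bound,
\[
J\ge\frac{e^{-m}m^{m-1}}{\Gamma(m)}-\frac{e^{-2m}}{\pi m}\ge\frac1\sigma\Big(\frac{e^{-1/6}}{\sqrt{2\pi}}-\frac{\sqrt2}{\pi e}\Big)\ge\frac1{6\sigma}.
\]
Choose $I_0$ so that the error is at most $1/(42\sigma)$.
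\end{proof}

\begin{lem}\label{lem:rho}
If $I\ge I_0$, then $\rho(x)\gtrsim s\,e^{-I}\sqrt{u/(vV)}$.
\end{lem}

\begin{proof}
For $0\le m<n$, let $u_m\le u$ and $v_m\ge v$ solve $\Psi=-m$. The identities \eqref{eq:div} and \eqref{eq:id} apply to them with $n-m$ in place of $n$. Put $\tau_m=u_mv_m$ and $q_j=(1-u_m\delta_j)(1-v_m\delta_j)$. Then
\[
|h|^2+\tau_mZ=\sum_jq_jh_j^2+(u_m+v_m)Y.
\]
Change the variance of each $h_j$ to $1/q_j$. By \eqref{eq:div}, $Y$ then has mean $x$. Weighting by $h_j^2$ contributes a factor $1/q_j$ and adds two degrees of freedom to the $j$-th term of $Y$. So Lemma~\ref{lem:chi}(ii), with $\omega_j=\delta_j/q_j$, gives
\begin{equation}\label{eq:fj}
\tau_m^{n/2}f_j(x,\tau_m)\gtrsim\frac{e^{-(\Phi(u_m)+\Phi(v_m))/2}}{q_j\sqrt{A(u_m,u_m,v_m,v_m)}} .
\end{equation}

We have $du_m/dm=-1/\Psi'(u_m)$ and $dv_m/dm=-1/\Psi'(v_m)$. Using the identity $vA_{12}-uA_{21}=sA_{22}$ at $(u_m,v_m)$, we find
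\begin{gather*}
\kappa(m):=-\frac{d\log\tau_m}{dm}=\frac{A(u_m,u_m,v_m,v_m)}{\tau_m\,A(u_m,u_m,v_m)\,A(u_m,v_m,v_m)},\\
\frac d{dm}\big(\Phi(u_m)+\Phi(v_m)\big)=m\,\kappa(m).
\end{gather*}
Let $\ell_u=1/\delta_1-u$ and $\ell_v=1/\delta_1-v$. Let $m_*$ be the first $m$ at which
\[
u_m=u/2,\qquad\text{or}\qquad u-u_m=\ell_u,\qquad\text{or}\qquad v_m-v=\ell_v/2 .
\]
It exists because $u_m\to0$ as $m\to n$. On $[0,m_*]$, each of $\tau_m$, $1-u_m\delta_j$ and $1-v_m\delta_j$ stays within a factor $2$ of its initial value. So all the sums $A$ above are comparable to their initial values, and
\[
\kappa(m)\asymp\kappa:=\frac{A_{22}}{uvA_{21}A_{12}} .
\]

We claim that $m_*^2\kappa\gtrsim1$. To see this, evaluate $m_*=-\Psi(u_{m_*})=-\Psi(v_{m_*})$ by \eqref{eq:div}. In the first case $m_*\ge uvA_{21}/8$, so
\[
m_*^2\kappa\gtrsim uvA_{21}A_{22}/A_{12}\ge uvA_{11}=n.
\]
In the second case $m_*\ge\ell_u^2A_{21}/2\ge\ell_u\ell_vA_{12}/2$, because $(1-u\delta_j)/(1-v\delta_j)\le\ell_u/\ell_v$. In the third case $v_{m_*}-u\ge\ell_u/2$, so $m_*\ge\ell_u\ell_vA_{12}/4$. The first term of $A_{22}$ shows that $A_{22}\ge uv/(\ell_u\ell_v)^2$. So in the last two cases $m_*^2\kappa\ge A_{12}/(16A_{21})\ge1/16$, which proves the claim.

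Restrict the $\tau$ integral in $\rho$ to the values $\tau_m$ with $m\le\min(m_*,\kappa^{-1/2})$. They form an interval of length $\asymp uv\sqrt\kappa$, on which $\Phi(u_m)+\Phi(v_m)=\Phi(u)+\Phi(v)+O(1)$. Lemma~\ref{lem:F} and \eqref{eq:fj} now give
\[
\rho(x)\gtrsim\frac u\sigma\,e^{-I}\,\frac{A_{21}}{\sqrt{A_{22}}}\,\sqrt{uv\kappa}
=e^{-I}\sqrt{\frac u{sA_{12}}}=s\,e^{-I}\sqrt{\frac u{vV}}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:top}
For all $x>0$ we have $\Pr\{\Lambda\ge x\}\le e^{-I}$. If $n\ge2$, then
\[
\frac{e^{-I}}{\sqrt{(1+V)(1+I/n)}}\lesssim\Pr\{\Lambda\ge x\}\lesssim\frac{e^{-I}}{\sqrt{1+V}} .
\]
\end{thm}

\begin{proof}
\emph{Upper bounds.} We may assume $I>0$. Apply Lemma~\ref{lem:comp} with the plus sign, $T=\R^d$ and $f(b)=b^\top D^{-1}b/(2s)$. The supremum on the left is $s\Lambda/2$. On the right, use
\[
|b||g|\le\frac{e_0|g|^2}{2(1-\epsilon e_0)}+\frac12\Big(\frac vs-\epsilon\Big)|b|^2 .
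\]
The terms in $b$ become $h^\top b-\frac12\sum_j(1/e_j+\epsilon)b_j^2\le\Xi(\epsilon)$. Since $e^{-sx/2}(1+p_0)^{n/2}\Pi=e^{-I}$, we obtain
\begin{equation}\label{eq:mgf}
\E e^{s(\Lambda-x)/2}\le e^{-I}E_+ .
\end{equation}
With $E_+\le1$, Markov's inequality gives the first claim. (In that form, \eqref{eq:mgf} is a real analogue of the last-passage bound derived in \cite{EJS} from an identity of Rains.)

For $I\ge1$ and $n\ge2$, combine \eqref{eq:lehec} and \eqref{eq:mgf} with Lemmas~\ref{lem:alg} and \ref{lem:gain}:
\begin{equation}\label{eq:final}
\Pr\{\Lambda\ge x\}\lesssim\frac{e^{-I}}{\sqrt I}\min\Big(1,\frac{\sqrt I}{|a|}\Big)\lesssim\frac{e^{-I}}{\sqrt{1+V}}.
\end{equation}
For $I<1$ the last expression is $\gtrsim1$, and there is nothing to prove.

\emph{Lower bound.} Suppose $I\ge I_0$, and let the level increase, using $I$ as the parameter. Differentiating $\Phi'(u)=\Phi'(v)=0$ and using $dI/dx=s/2$ and Lemma~\ref{lem:alg},
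\[
0\le-\frac{du}{dI}=\frac{2s}{p_0^2\sigma^2}\le\frac s{2I},\qquad 0\le\frac{dv}{dI}=\frac{2s}V\le\frac s{2I}.
\]
So the logarithmic derivatives of $s$, $1/u$ and $1/(1-v\delta_j)$ are at most $1/I$, $p_0/(2I)$ and $p_j/(2I)$, all of which are $\lesssim1$. The factors $1/(1-u\delta_j)$ decrease. Thus $vV/u=s^3A_{12}/u$ grows by at most a constant factor while $I$ increases by $1$. Integrating over this range, Lemmas~\ref{lem:KR}--\ref{lem:rho} give
\[
\Pr\{\Lambda\ge x\}\gtrsim e^{-I}\sqrt{u/(vV)} .
\]
This suffices, since $v/u=1+p_0\lesssim1+I/n$. If $I(x)<I_0$, choose $x_0>x$ with $I(x_0)=I_0$. Then $\Pr\{\Lambda\ge x\}\ge\Pr\{\Lambda\ge x_0\}\gtrsim1$.
\end{proof}

It remains to center the matrix and to control the other end of its spectrum.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Restricting to the range of $C$, we may take $C$ diagonal and invertible, and $S=C^{1/2}G^\top GC^{1/2}$. Put $D^{-1}=n(\Id+tC^{-1})$ and $x=1$. Then $\lambda_1(S/n-C)\ge t$ if and only if $\Lambda\ge1$. For $w=n(1+z)$ we have $\Phi'(w)=\psi(z)/n$, and this expression is negative for $-1<z\le0$. So the two definitions of $I$ and $V$ agree, and Theorem~\ref{thm:top} gives all the claims about $\lambda_1(S/n-C)$.

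We must still bound $P_-=\Pr\{\lambda_1(C-S/n)\ge t\}$. We may assume $I>0$, so that $u=n(1+z_1)$ and $v=n(1+z_2)$. We may also assume $t\le\lambda_1$, since otherwise $P_-=0$. Then $z_2<1$. Put
\begin{gather*}
\Delta=z_2-z_1,\qquad k=\frac{1-z_2}{1-z_1},\qquad \beta=\frac{\Delta}{(1-z_1)(1-z_2)},\\
R=\sqrt{n\Delta\beta}=(1-k)\sqrt{n/k},\qquad B=n(\Id-tC^{-1}),
\end{gather*}
and $U=\beta\lambda_1(B-G^\top G)/2$. Then $P_-=\Pr\{U\ge0\}$, and
\[
R^2\ge\frac{n\Delta^2}{(1+z_1)(1+z_2)}=\mu .
\]

Apply Lemma~\ref{lem:comp} with the minus sign, $T=\{|b|=R\}$ and $f(b)=-b^\top Bb/(2n\Delta)-n\Delta/2$. Since $|Gb|\le|Gb|^2/(2n\Delta)+n\Delta/2$, the supremum on the left is at least $U$. The diagonal entries of $B/(n\Delta)$ are $(1-z_1)/\Delta-1/e_j$. So for every $|\epsilon|\le1/2$, the supremum on the right is at most
\[
-R|g|+\tfrac12n(1-k)+\tfrac12n\Delta+\Xi(\epsilon)+\tfrac12\epsilon R^2 .
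\]
Inserting $\xi^2/2\ge\xi\sqrt{nk}-nk/2$ into the density of $|g|$ gives
\[
\E e^{-R|g|}\le e^{nk/2}\Big(\frac kn\Big)^{n/2}\frac{\Gamma(n)}{2^{n/2-1}\Gamma(n/2)}\le\sqrt2\,k^{n/2}e^{-n(1-k)/2}.
\]
The last step holds because the remainder in Stirling's formula is decreasing. Since $1+p_j=(t-z_1\lambda_j)/(t-z_2\lambda_j)$, we obtain
\[
\E e^U\le\sqrt2\,k^{n/2}e^{n\Delta/2}\,\Pi\,E_-=\sqrt2\,E_-\exp\Big(-I-\int_{z_1}^{z_2}\frac{nz^2}{1-z^2}\,dz\Big).
\]
Markov's inequality gives $P_-\le\sqrt2e^{-I}$, which completes \eqref{eq:explicit}.

For \eqref{eq:main} we need $P_-\lesssim e^{-I}/\sqrt{1+V}$, and we may assume $I\ge1$. If $z_2\le1/2$, then $\beta\le1$ and $\log(1/\E e^U)\ge I/2$. So \eqref{eq:lehec} and Lemma~\ref{lem:gain} give the bound exactly as in \eqref{eq:final}. If $z_2>1/2$, the last integral is at least $nz_2^2\Delta/3\ge nz_2\Delta/6\ge I/3$, because $\psi\le nz_2$ on $[z_1,z_2]$. Then $P_-\le\sqrt2e^{-4I/3}$, which suffices since $V\lesssim I^2$.
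\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Scale so that $\|C\|=1$. Then $\psi(z)\ge nz/(1+z)-r/(t-z)$. Substitute $x=n(1+t)$ and $w=(1+z)/(1+t)$ to get
\[
I\ge J(x):=\frac12\int_0^1\Big(x-\frac nw-\frac r{1-w}\Big)_+dw .
\]
Let $x_+=(\sqrt n+\sqrt r)^2$. For $x>x_+$, the derivative $J'(x)$ is half the distance between the roots of $xw^2-(x+n-r)w+n$. Thus, for $y>0$,
\[
\frac1{J'(x_++y)}=\frac{2(x_++y)}{\sqrt{y(y+4\sqrt{nr})}}\le2+\min\Big\{\frac{2x_+}y,\ \frac{x_+}{(nr)^{1/4}\sqrt y}\Big\}.
\]
Let $y(\theta)$ be either term of the minimum in $\eta(r)$. The first solves $y'=2x_+/y$, and the second solves $y'=x_+(nr)^{-1/4}y^{-1/2}$. In both cases $J(x_++y(\theta)+2\theta)$ has derivative at least $1$ in $\theta$. So $I\ge\theta$ at $t=\eta(r)$, and \eqref{eq:explicit} gives the first three inequalities.

For the fourth we use a standard regularization (compare \cite{OR}). Let $\bar C$ have the eigenvectors of $C$ and the eigenvalues $\max(\lambda_j,\lambda_k)$. Then $\bar C^{-1/2}S\bar C^{-1/2}$ is Wishart, and its covariance has norm $1$ and trace $r_k$. With probability at least $1-(1+\sqrt2)e^{-\theta}$ we therefore have
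\[
C-\eta(r_k)\bar C\prec\tfrac1nS\prec C+\eta(r_k)\bar C .
\]
Monotonicity of eigenvalues gives the upper bound on every $\lambda_\ell(S/n)$, and also the lower bound when $\eta(r_k)\le1$. When $\eta(r_k)>1$, the lower bound follows from $S\succeq0$.
\end{proof}

\end{document}
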